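# Number of jumps of the mode count for kernel density estimators with kernels $(1-u^2)^\theta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of modes of a kernel density estimator is a step function of the bandwidth. Its jumps are counted for the kernels proportional to $(1-u^2)^\theta$ on $[-1,1]$. For $n\ge2$ distinct observations, the largest possible number of jumps is $\lceil (n-1)^2/2\rceil$ for the uniform kernel and $n^2-2$ for $0<\theta\le1$. Random samples are then considered, from a compactly supported density that is $\mathcal C^2$ on its support, with nondegenerate critical points and nonzero slopes at the endpoints. Over bandwidths below a small constant, the expected number of jumps has exact order $n^2$ for $0\le\theta<1$, $n^{2-2\theta/3}$ for $1\le\theta<3/2$, $n(\log n)^{3/2}$ for $\theta=3/2$, $n\log n$ for $3/2<\theta<2$, and $n$ for $\theta\ge2$. For the Epanechnikov kernel, the constant in front of $n^{4/3}$ is computed.

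*Keywords:* Critical bandwidth, Kac–Rice formula, Kernel density estimator, Mode tree

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ with density $f$, the estimator of Rosenblatt (1956) and Parzen (1962) is

$$\hat f_{K,h}(x)=\frac1{nh}\sum_{k=1}^nK\Big(\frac{x-X_k}{h}\Big).$$

Write $N(h)$ for its number of modes. When $f$ is believed to have at most $k$ modes, one may use the critical bandwidth, which is the smallest $h$ with $N(h)\le k$. For the Gaussian kernel, Silverman (1981) proved that $N$ is nonincreasing. It then has at most $n-1$ jumps, and bisection finds the critical bandwidth.

Compactly supported kernels behave differently. The usual ones belong to the family

$$K_\theta(u)=C_\theta(1-u^2)^\theta\,\mathbf 1_{[-1,1]}(u),\qquad\theta\ge0,$$

where $\theta=0,1,2,3$ give the uniform, Epanechnikov, biweight and triweight kernels. Hall et al. (2004) showed that $N$ is nonmonotone with probability one for $\theta=1,2$, and with positive probability for $\theta=3$ when $n\ge3$. The changes can be displayed with the mode tree of Minnotte and Scott (1993).

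Coudret et al. (2012, Section 2.2) proved that $N$ has at most $n(n-1)/2$ jumps for the uniform kernel, and they obtain the critical bandwidth by inspecting every step. Their Remark 3 warns, with a three-point example and $\theta=3/2$, that this bound is not valid for all kernels. We know of no other result on the growth of the number of jumps for these kernels.We show that their bound can be lowered by exactly $\lfloor(n-1)/2\rfloor$, and we find the sharp bound for $0<\theta\le1$. Our main result gives the exact order of the expected number of jumps for every $\theta\ge0$, for regular densities and bandwidths below a small constant. The order changes at $\theta=1$, $3/2$ and $2$. At a fixed bandwidth, crossing formulas have been used for smooth kernels by Mammen et al. (1992) and by Biermé and Desolneux (2012). Here location and bandwidth vary together, and the singularities of the kernel determine the answer.

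Section 2 contains the assumptions and the results, and Section 3 discusses their consequences and limits. All proofs are collected in Appendix A.

## 2. Counting the jumps of $N$

A mode is a maximal interval of constancy, possibly a single point, where the function is larger than at all nearby points. For $K=K_\theta$, the function $N$ has finitely many steps (see Appendix A.4). A *jump* is a bandwidth $h>0$ with $N(h-)\ne N(h+)$. Let $J_n$ be the number of jumps, and $J_n(h_0)$ the number of those in $]0,h_0[$. Our uniform kernel is that of Coudret et al. (2012) with the bandwidth rescaled, which does not affect $J_n$.

### 2.1. Assumptions on the density

The following assumptions are needed only in Section 2.3.

- $(\mathcal H1)$ $f$ is continuous on $\mathbb R$, positive on a bounded interval $]r,s[$, and zero elsewhere.
- $(\mathcal H2)$ The restriction of $f$ to $[r,s]$ is $\mathcal C^2$, with $f'(r)>0>f'(s)$.
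- $(\mathcal H3)$ $f''\neq0$ at every zero of $f'$ in $]r,s[$.

**Remark 1.** These are the assumptions of Mammen et al. (1992) and Coudret et al. (2012), with smoothness required up to the endpoints. The number of modes of $f$ is arbitrary.

### 2.2. The largest number of jumps

Let $x_1<\dots<x_n$ be the ordered observations, with $n\ge2$. Put $x_0=-\infty$, $x_{n+1}=+\infty$ and $g_i=x_{i+1}-x_i$. Let $R_i$ be the rank of $g_i$ among $g_1,\dots,g_n$, and put $R_0=R_n=n$. Then $\chi(R_{i-1})=R_i$ defines an $n$-cycle $\chi$.

**Proposition 1.** *Let $\theta=0$ and suppose that the distances $x_j-x_i$, $i<j$, are distinct. Then $N$ can change only at the bandwidths $(x_j-x_i)/2$, where its increment is*

$$\mathbf 1\{g_{i-1}<g_{j-1}\}-\mathbf 1\{g_i<g_j\}.\tag{1}$$

*In particular, $J_n$ is the number of inversions of $\chi$.*

See Appendix A.1 for the proof. Thus $J_n$ is an affine function of the circular serial Kendall statistic of the gaps (Ferguson et al. (2000)).

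**Proposition 2.** *Let $0<\theta\le1$. There are open intervals $I_{ij}$, possibly empty, such that $N(h)=\sum_{i\le j}\mathbf 1\{h\in I_{ij}\}$, with the following properties.*

*(a) $I_{ii}=\,]0,\min(g_{i-1},g_i)[$, and $I_{1n}$ is unbounded.*

*(b) If $\theta<1$, every $I_{ij}$ is nonempty and has left endpoint $(x_j-x_i)/2$.*

*(c) For almost every sample, the positive finite endpoints of the nonempty intervals are distinct, except that $I_{ii}$ and $I_{i+1,i+1}$ end together when $g_i<\min(g_{i-1},g_{i+1})$.*

See Appendix A.2 for the proof. The two propositions determine the worst case.

**Theorem 1.** *Over all samples of $n\ge2$ distinct points,*

$$\max J_n=\Big\lceil\frac{(n-1)^2}2\Big\rceil\ \text{ if }\theta=0,\qquad \max J_n=n^2-2\ \text{ if }0<\theta\le1.$$

*If $0<\theta<1$, almost every sample has $J_n=n^2-1-\nu$, where $\nu$ is the number of $i\in\{1,\dots,n-1\}$ with $g_i<\min(g_{i-1},g_{i+1})$.*

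See Appendix A.3 for the proof.

### 2.3. Asymptotic results for random samples

We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants for large $n$.

**Theorem 2.** *Let $f$ satisfy $(\mathcal H1)$–$(\mathcal H3)$. For every sufficiently small fixed $h_0>0$ and every $\theta\ge0$,*

$$\mathbb E J_n(h_0)\asymp\begin{cases}n^2&\text{if }0\le\theta<1,\\ n^{2-2\theta/3}&\text{if }1\le\theta<3/2,\\ n(\log n)^{3/2}&\text{if }\theta=3/2,\\ n\log n&\text{if }3/2<\theta<2,\\ n&\text{if }\theta\ge2.\end{cases}$$

The proof occupies Appendices A.4–A.7.

**Theorem 3.** *Under the assumptions of Theorem 2, the Epanechnikov kernel satisfies*

$$\lim_{n\to\infty}\frac{\mathbb EJ_n(h_0)}{n^{4/3}}=\frac{4\,\Gamma(1/6)}{3^{1/3}\sqrt\pi}\int_r^s\frac{f(x)^{5/3}}{|f'(x)|^{1/3}}\,dx.$$

See Appendix A.8 for the proof.

**Remark 2.** The three middle cases of Theorem 2 have a common form. Let $\sigma(v)$ be $v^{2-\theta}$ if $\theta<3/2$, $\sqrt{v\log(e+v)}$ if $\theta=3/2$, and $\sqrt v$ if $\theta>3/2$. For $1\le\theta<2$, the stated order is that of

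$$n\int_1^{n^{2/3}}\sigma(v)\,v^{-3/2}\,dv.\tag{2}$$

Informally, $v=nh$ is the number of observations in a window, and $\sigma(v)$ is the size of the rescaled second derivative of the estimator. Beyond $v=n^{2/3}$, the slope of $f$ removes most spurious modes.

## 3. Concluding remarks

Any procedure that tabulates $N$ must list its jumps. For the uniform kernel, the quadratic enumeration of Coudret et al. (2012) therefore has the right order, even on average under $(\mathcal H1)$–$(\mathcal H3)$. The Epanechnikov kernel has about twice as many jumps in the worst case, but far fewer in the setting of Theorem 2. In that setting, the biweight is the first kernel of the family with a linear count.

The results also measure the failure of monotonicity. Since $N$ starts at $n$ and stays positive, the sizes of its upward jumps below $h_0$ add up to at least $(J_n(h_0)-n)/2$. For $\theta<2$, increasing the bandwidth thus creates, on average, many more modes than there are observations.

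We do not determine the worst case for $\theta>1$, the mean count above $h_0$ for $\theta\ge1$, or whether $J_n(h_0)$ concentrates around its mean. Our lower bounds do not apply to algorithms that find a critical bandwidth without listing the jumps.

## Appendix A. Proofs

Positive constants $c$ and $C$ depend only on $f$, $\theta$ and $h_0$, and may change from line to line.

### A.1. Proof of Proposition 1

By Proposition 2 of Coudret et al. (2012), the modes are the nonempty intervals $[x_j-h,x_i+h]$, $i\le j$, for which $x_{i-1}+h<x_j-h$ and $x_i+h<x_{j+1}-h$. So the pair $(i,j)$ gives a mode exactly when

$$x_j-x_i\le2h<\min(x_j-x_{i-1},\,x_{j+1}-x_i).$$

At $2h=x_j-x_i$, the mode $(i,j)$ appears. At the same bandwidth, $(i+1,j)$ disappears if and only if $g_i<g_j$, and $(i,j-1)$ disappears if and only if $g_{j-1}<g_{i-1}$. Nothing else changes, which gives (1). This increment is nonzero exactly when $\chi$ reverses the order of $R_{i-1}$ and $R_{j-1}$. ∎

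### A.2. Proof of Proposition 2

No point $x_k\pm h$ is a mode. If $\theta=1$, the derivative jumps upward there. If $\theta<1$, its right limit is $+\infty$ or its left limit is $-\infty$.

Put $a=x-h$ and $b=x+h$. In the cell $x_{i-1}<a<x_i$, $x_j<b<x_{j+1}$, the derivative of $\hat f_{K,h}$ has the sign of

$$S_{ij}(a,b)=\sum_{k=i}^j\big[(x_k-a)^\theta(b-x_k)^{\theta-1}-(x_k-a)^{\theta-1}(b-x_k)^\theta\big].$$

Both partial derivatives of $S_{ij}$ are negative on the quadrant $a<x_i$, $b>x_j$. For given $h$, the cell thus contains at most one zero, which is a mode. Let $I_{ij}$ be the set of bandwidths for which it exists.

*Case $\theta=1$.* The zero is the mean $m_{ij}$ of $x_i,\dots,x_j$, as in the mean shift method (Fukunaga and Hostetler (1975)). Hence

$$I_{ij}=\big]\max(m_{ij}-x_i,\,x_j-m_{ij}),\ \min(m_{ij}-x_{i-1},\,x_{j+1}-m_{ij})\big[,\tag{3}$$

which gives (a). The linear forms in (3) that involve exactly $x_p,\dots,x_q$ are

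$$m_{pq}-x_p,\quad x_q-m_{pq},\quad m_{p+1,q}-x_p,\quad x_q-m_{p,q-1}.$$

With $l=q-p+1$, their coefficients of $-x_p$ are $(l-1)/l$, $1/l$, $1$ and $1/(l-1)$. These are distinct for $l\ge3$. For $l=2$, the first two forms describe the same endpoint, and the last two give the exception in (c).

*Case $\theta<1$.* For fixed $a$, $S_{ij}$ decreases from $+\infty$ to $-\infty$ as $b$ runs over $]x_j,\infty[$. The same holds in $a$ for fixed $b$. Its zero set is therefore a decreasing analytic curve that starts at $(x_i,x_j)$, along which $h$ increases to infinity. The curve leaves the cell when $a=x_{i-1}$ or $b=x_{j+1}$. This gives (a) and (b).

Each positive finite endpoint is one of three analytic functions of some $x_p,\dots,x_q$:

- the half-distance $(x_q-x_p)/2$;
- the bandwidth $h^-_{pq}$ solving $S_{p+1,q}(x_p,b)=0$;
- the bandwidth $h^+_{pq}$ solving $S_{p,q-1}(a,x_q)=0$.

The last two exceed the first. All three thus tend to infinity with $x_q$ or $-x_p$, so functions with different $(p,q)$ are different. If $q=p+1$, then $h^\pm_{pq}=g_p$. If $q>p+1$, take $x_p=0$ and $x_q=1$, and let the points between them tend to $1$. Then $h^-_{pq}\to1$. On the other hand, $S_{p,q-1}(a,1)\to+\infty$ for each $a<0$, so $h^+_{pq}\to1/2$.

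Different analytic functions on the connected set of ordered samples agree only on a null set. This proves (c). ∎

### A.3. Proof of Theorem 1

Let $\theta=0$. At a bandwidth that is not a half-distance, $N$ is unchanged by small perturbations of the sample. Such perturbations cannot decrease $J_n$, so we may assume that the distances are distinct. Every $n$-cycle occurs as $\chi$ for a suitable ordering of the gaps.

It remains to maximize the number of inversions of an $n$-cycle. Questions of this type were studied by Edelman (1987), and we include the short argument. The reversal $\omega(i)=n+1-i$ has $m=\lceil n/2\rceil$ cycles. A permutation with $\binom n2-l$ inversions is the product of $\omega$ and $l$ adjacent transpositions. Each transposition changes the number of cycles by one, so an $n$-cycle has $l\ge m-1$. Since $1,\dots,m$ lie in different cycles of $\omega$, the product $\omega\,(1\;2)(2\;3)\cdots(m-1\;\,m)$ is an $n$-cycle attaining this bound. Finally, $\binom n2-m+1=\lceil(n-1)^2/2\rceil$.

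Let $0<\theta\le1$. By Proposition 2(a), the intervals have at most $n(n+1)-n-1=n^2-1$ positive finite endpoints. Two of them equal the smallest gap, so $J_n\le n^2-2$.

If all intervals are nonempty, part (c) gives $J_n=n^2-1-\nu$ outside a null set. They are always nonempty for $\theta<1$. By (3), they are nonempty near $x_i=i$ for $\theta=1$. Increasing gaps give $\nu=1$. ∎

### A.4. Jumps and singular points

The sets used in this subsection are definable in the real exponential field, which is o-minimal (Wilkie (1996)). We use three consequences (van den Dries (1998)).

- A definable subset of $\mathbb R$ has finitely many components, with a bound that is uniform in the parameters. In particular, $N$ has finitely many steps.
- A definable set of positive measure contains an open set.
- A definable family of nonempty sets, indexed by an open set, has a definable selection that is $\mathcal C^1$ on a smaller open set.

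Let $\theta\ge1$ and $K=K_\theta$, with all derivatives set to zero outside $]-1,1[$. At a point $(x,h)$, put $u_k=(x-X_k)/h$. Call $k$ an *inner* index if $|u_k|<1$, and a *boundary* index if $|u_k|=1$. Let $W$ be the number of inner indices, and put

$$A=\sum_kK'(u_k),\qquad B=\sum_kK''(u_k),\qquad D=\sum_ku_kK''(u_k).$$

Off the *lines* $x=X_j\pm h$, we have $A=nh^2\hat f'_{K,h}(x)$, $h\partial_xA=B$ and $h\partial_hA=-D$. Along one line, and away from the others, $h\,dA/dh=\pm B-D$.

Put $\beta=\infty$ if $\theta<2$, and $\beta=2\sup K''$ if $\theta\ge2$. A point with $W\ge1$ and $A=0$ is *singular* in two cases:

- it lies on no line and $B=0$, in which case it is a *fold*;
- it lies on a line and $-\beta\le B\le0$, in which case it is a *corner*.

A singular point is *large* if $W>W_0$, where $W_0$ is a sufficiently large constant depending on $\theta$.

For $\theta>1$, the function $A$ is continuous. Also, $K''$ is bounded below, positive near $\pm1$, and has exactly two zeros in $]-1,1[$. These zeros, $\pm u_*=\pm(2\theta-1)^{-1/2}$, are simple.

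**Lemma 1.** *Let $\theta>1$. For almost every sample, the following hold.*

*(a) A large fold has $D\sum_kK'''(u_k)\ne0$. A large corner lies on a single line $x=X_j\pm h$ and has $\pm B-D\ne0$.*

*(b) If $(x,h)$ is a large singular point, no other singular point has bandwidth $h$, and $2h$ is not a gap.*

*(c) There are finitely many singular bandwidths, and at most $Cn$ of them come from points that are not large.*

*Proof.* (a) A nontrivial combination of $K''$ and $K'''$ is $(1-u^2)^{\theta-3}$ times a nonzero polynomial of degree at most four. So the derivative of $(A,B)$ with respect to the sample has rank two when $W\ge5$. By Sard's theorem in its parametric form, for almost every sample the Jacobian of $(A,B)$ in $(x,h)$ is nonzero at every large fold. This Jacobian equals $h^{-2}D\sum_kK'''(u_k)$. The same argument applies to $A$ along a line. At an intersection of two lines, conditioning on the two boundary observations shows that $\{A=0,W\ge1\}$ has probability zero.

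For (b) and (c), suppose that a singular point $(x,h)$ is a $\mathcal C^1$ function of the sample on an open set, with fixed inner and boundary indices. Differentiating $A=0$ gives

$$K''(u_k)=\lambda\,\partial h/\partial X_k\quad\text{for every non-boundary index }k,\tag{4}$$

where $\lambda=-D$ at a fold and $\lambda=\pm B-D$ at a corner. Suppose that the right side of (4) vanishes identically for all these $k$. Then every inner $u_k$ is $\pm u_*$. Since $A=0$, there are exactly two inner indices $k,l$, and

$$h=|X_k-X_l|/(2u_*).\tag{5}$$

(c) If a fixed $h$ were singular for a set of samples of positive measure, definable selection would give such a family with constant $h$. This contradicts (5). By Fubini's theorem, almost every sample has a null set of singular bandwidths, and this set is then finite. There are at most $W_0n$ blocks of at most $W_0$ consecutive observations. By uniform finiteness, each block contributes a bounded number of bandwidths.

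(b) Suppose that the claim fails on a set of positive measure, and select the points involved on an open set. By (4), $\lambda\ne0$ and $h$ has at least $W_0-1$ nonzero partial derivatives. So $2h$ is not a gap, and (5) is impossible.

There is therefore a second singular point $(x',h)$, and its multiplier $\lambda'$ is nonzero at some sample. With $\tau=(x'-x)/h\ne0$, equation (4) gives

$$K''(u_k+\tau)=(\lambda'/\lambda)K''(u_k)\ne0$$

for at least $W_0-3$ distinct values $u_k$. Now $\log|K''(u+\tau)/K''(u)|$ is defined on at most five intervals. Its derivative is $R(u+\tau)-R(u)$, where $R=K'''/K''$ is a nonconstant rational function of degree at most four. Since $R$ is not periodic, Rolle's theorem bounds the number of solutions by an absolute constant. This is a contradiction for large $W_0$. ∎

For $\theta=1$, there are no folds, and the statement about corners in (a) holds with the same proof. Let $T_n$ be the number of large singular points with $h<h_0$. Let $T_n^-$ be the number of these that are corners with $B<0$.

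**Lemma 2.** *Almost surely:*

*(a) if $\theta>1$, then $J_n(h_0)\le T_n+Cn$;*

*(b) if $\theta=1$, then $|J_n(h_0)-2T_n|\le Cn$;*

*(c) if $1\le\theta<2$, then $J_n(h_0)\ge T_n^-$.*

*Proof.* Let $\theta>1$, and consider a nonsingular zero of $A$ with $W\ge1$. Near it, $h\partial_xA$ equals $B+o(1)$ plus a contribution in $[0,\beta]$ from the boundary indices. Hence it has constant sign, and the zero persists as a single sign change when $h$ varies.

If $2h$ is not a gap, the components of $\{x:W\ge1\}$ contain the same observations for all nearby bandwidths. The zeros in a component lie in the convex hull of its observations. By compactness, $N$ is locally constant unless $h$ is singular or $2h$ is a gap. Lemma 1(c) then gives (a).

Let $1<\theta<2$, and take a large corner with $B<0$. Near it, $\partial_xA<0$ on the side of the line where $|u_j|>1$. On the other side $\partial_xA>0$, because $K''(u)\to+\infty$ as $|u|\uparrow1$. So $A(\cdot,h)$ has a local extremum on the line. By Lemma 1(a), its value changes sign as $h$ passes the corner. Exactly two sign changes of $A$ appear or disappear. By Lemma 1(b), nothing else changes, and different corners give different jumps. This proves (c) for $\theta>1$.

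For $\theta=1$, the corners correspond to the finite right endpoints of the nonempty intervals (3). Below $h_0$, the numbers of positive left endpoints and of right endpoints differ by $|N(h_0-)-n|\le n$. Proposition 2(c) gives (b) and (c). ∎

### A.5. Local density estimates

Let $\theta\ge1$, $x\in\,]r,s[$ and $h<h_0\le(s-r)/4$. The symbols $\mathbb P'$ and $\mathbb E'$, and the norms below, refer to a sample of size $n-1$. Put

$$w=nh\big(\min(x-r,s-x)+h\big).$$

By $(\mathcal H1)$ and $(\mathcal H2)$, the density $hf(x-hu)$ of $u_k$ is at most $Cw/n$ on $[-1,1]$. It is at least $cw/n$ on one of the intervals $\pm[1/4,3/4]$, which we call $I$.

We use the classical device of splitting off a uniform component. Generate the sample so that each index is independently *marked* with probability $cw/n$, a marked $u_k$ being uniform on $I$. Let $M$ be the number of marks. Let $\mathcal G$ be generated by the marks and the unmarked observations, and put

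$$Z=(Z_1,Z_2,Z_3)=\mathbb E'[(A,B,D)\mid\mathcal G],\qquad\Omega=\{|M-\mathbb E'M|\le\mathbb E'M/2\}.$$

We need the following consequence of Bhattacharya and Ranga Rao (1976, Theorem 19.2).

**Theorem A.** *Consider bounded, centered, i.i.d. random vectors with nonsingular covariance, whose characteristic function lies in some $L^p$, $1\le p<\infty$. For large $m$, the sum of $m$ of them divided by $\sqrt m$ has a density $q_m$. If $\phi$ is the limiting normal density, then $\sup_y(1+|y|)^l|q_m(y)-\phi(y)|\to0$ for every $l$.*

**Lemma 3.** *Let $\theta>1$, and let the constants $W_0$ and $w_0$ be large enough.*

*(a) If $U_1,\dots,U_{W_0}$ are independent with densities at most $C$ on $]-1,1[$, then $\sum_k(K'(U_k),K''(U_k))$ has a density bounded by a constant.*

*(b) For $w\ge w_0$, on $\Omega$, the density of $(A,B,D)$ given $\mathcal G$ is at most*

$$Cw^{-3/2}\prod_{i=1}^3\big(1+|y_i-Z_i|/\sqrt w\big)^{-3}.$$

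*For each $L$, it is at least $c_Lw^{-3/2}$ on $\{|y-Z|_\infty\le L\sqrt w\}$, once $w$ exceeds a constant depending on $L$.*

*(c) $|\mathbb E'A|+|\mathbb E'B|+|\mathbb E'D|\le Cnh^2$. For some $p>1$ and all $w\ge w_0$,*

$$\|B-\mathbb E'B\|_p+\|D-\mathbb E'D\|_p\le C\sigma(w).$$

*For $\theta=1$, the bound on $\mathbb E'A$ holds, and so do (a) and (b) for the first coordinate alone, with $w^{-1/2}$ in place of $w^{-3/2}$.*

*Proof.* Put $V(u)=(K'(u),K''(u),uK''(u))$. For $\xi\in\mathbb R^3$,

$$\xi\cdot V'(u)=(\xi_1+\xi_3)K''(u)+(\xi_2+\xi_3u)K'''(u)=(1-u^2)^{\theta-3}P_\xi(u),$$

where $P_\xi$ is a polynomial of degree at most four. Evaluation at $\pm u_*$ shows that $P_\xi=0$ only if $\xi=0$. So $P_\xi$ has norm at least $c|\xi|$, and the set $\{|\xi\cdot V'|\le|\xi|^{1/2}\}$ has measure $O(|\xi|^{-\gamma})$ for some $\gamma\in\,]0,1/2]$.

Its complement consists of boundedly many intervals on which $\xi\cdot V'$ is monotone. Integration by parts on these intervals shows that the characteristic function of $V(U)$ is $O(|\xi|^{-\gamma})$, for $U$ uniform on $]-1,1[$ or on $I$. Fourier inversion and domination by the uniform law give (a). Theorem A, applied to the $M$ marked observations, gives (b). For $\theta=1$, $K'(U)$ is itself uniform.

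Each coordinate of $V$ has integral zero and $f$ is Lipschitz, which bounds the means. Choose $p\in\,]1,2]$ with $p(2-\theta)<1$, and split $B$ and $D$ at $1-|u_k|=1/w$. The terms farther from $\pm1$ have total variance at most

$$Cw\int_{1/w}^1t^{2\theta-4}dt\le C\sigma(w)^2.$$

By the von Bahr–Esseen inequality, the centered sum of the other terms has $p$th moment at most

$$Cw\int_0^{1/w}t^{p(\theta-2)}dt\le Cw^{p(2-\theta)}\le C\sigma(w)^p.\qquad∎$$

### A.6. Proof of Theorem 2: upper bounds

For $\theta<1$, Theorem 1 suffices. Let $\theta\ge1$. By Lemma 2, we must bound $\mathbb ET_n$.

*Step 1: a weighted density bound.* Put $C_1=1+\sup|K'|+\sup(-K'')$ and $H=\,]-\beta-1,C_1]$. Define a measure on $\mathbb R^2$ by

$$\mu(E)=\mathbb E'\big[(1+|B|+|D|)\,\mathbf 1\{(A,B)\in E,\ W\ge W_0\}\big].$$

Let $\rho(w)=\sqrt w$ if $\theta<2$ and $\rho(w)=1$ otherwise, and put

$$\Lambda=\mathbf 1\{w\ge w_0\}\,\frac{\rho(w)\,(\sigma(w)+nh^2)}{(1+|\mathbb E'A|/\sqrt w)^3}+w^2e^{-cw}.$$

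For $\theta>1$, we claim that there is a function $\psi$ such that

$$\mu\le\psi(y_2)\,dy_1dy_2\ \text{ on }[-C_1,C_1]\times H,\qquad w\int_H\psi\le C\Lambda.\tag{6}$$

First consider the contribution of $\Omega$ when $w\ge w_0$. Integrating Lemma 3(b) in $y_3$ bounds its density by

$$\psi_1(y_2)=\frac Cw\,\mathbb E'\Big[\frac{Y}{(1+|y_2-Z_2|/\sqrt w)^2}\Big],\qquad Y=\frac{\sqrt w+|Z_2|+|Z_3|}{(1+|Z_1|/\sqrt w)^3}.$$

Since $H$ is bounded when $\theta\ge2$, in all cases $w\int_H\psi_1\le C\rho(w)\mathbb E'Y$. Moreover,

$$1+|\mathbb E'A|/\sqrt w\le(1+|Z_1|/\sqrt w)(1+|Z_1-\mathbb E'A|/\sqrt w).$$

All moments of $(A-\mathbb E'A)/\sqrt w$ are bounded, by Bernstein's inequality. Hölder's inequality, the conditional Jensen inequality and Lemma 3(c) now give

$$\mathbb E'Y\le C(\sigma(w)+nh^2)(1+|\mathbb E'A|/\sqrt w)^{-3}.$$

Next consider the contribution of $\Omega^c$. Since $K''$ is bounded below, $B\le C_1$ and $W\ge1$ imply $1+|B|+|D|\le CW$. Condition on the set of inner indices, and set aside the first $W_0$ of them. Let $M'$ count the marks among the others, and put

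$$\Omega'=\{|M'-\mathbb E'M|>\mathbb E'M/2-W_0\}.$$

Then $\Omega^c\subset\Omega'$ and $\mathbb P'(\Omega')\le Ce^{-cw}$. The observations set aside are conditionally independent of $\Omega'$, so Lemma 3(a) bounds the density by

$$\psi_2(y_2)=C\,\mathbb E'\big[W\,\mathbf 1\{|y_2|\le CW\}\,\mathbf 1_{\Omega'}\big].$$

Its integral is at most $C\mathbb E'[W^2\mathbf 1_{\Omega'}]\le Cwe^{-cw}$. For $w<w_0$, the same bound applies to all of $\mu$, with $\Omega'$ the sure event. This proves (6).

In particular, for $\varepsilon<1$,

$$w\,\mu([-\varepsilon,\varepsilon]\times H)\le C\varepsilon\Lambda.\tag{7}$$

For $\theta=1$, the weight in $\mu$ is at most $CW$, which is $\mathcal G$-measurable, and $\sigma(w)=w$. The same argument in the first coordinate alone gives (7).

*Step 2: counting zeros.* We use Kac's counting formula and Fatou's lemma (see Azaïs and Wschebor (2009)). By Lemma 1(a), the number of large corners with $h<h_0$ on the line $x=X_j\pm h$ is at most

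$$\liminf_{\varepsilon\to0}\frac1{2\varepsilon}\int_0^{h_0}\mathbf 1\{|A|\le\varepsilon,\ B\in H,\ W>W_0,\ r<x<s\}\,(|B|+|D|)\,\frac{dh}h.$$

Condition on $X_j$, sum over the lines, and use $nhf(x\mp h)\le Cw$ and (7). The expected number of these corners is then at most

$$C\int_0^{h_0}\!\!\int_r^s\Lambda\,\frac{dx\,dh}{h^2}.\tag{8}$$

Similarly, for $\theta>1$, the number of large folds with $h<h_0$ is at most

$$\liminf_{\varepsilon\to0}\frac1{4\varepsilon^2}\int_0^{h_0}\!\!\int_r^s\mathbf 1\{|A|,|B|\le\varepsilon,\ W>W_0\}\,|D|\sum_k|K'''(u_k)|\,\frac{dx\,dh}{h^2}.$$

In the $k$th term, condition on $u_k=u$. The other observations must give $(A,B)\in Q_u$, where $Q_u$ is the square of side $2\varepsilon$ centered at $(-K'(u),-K''(u))$. On this event, the removed term of $D$ has modulus at most $|B|+1$. So the expectation of the integrand is at most

$$Cw\int_{-1}^1|K'''(u)|\,\mu(Q_u)\,du\le Cw\varepsilon\int_H\psi(y)\int_{-1}^1|K'''(u)|\,\mathbf 1\{|K''(u)+y|\le\varepsilon\}\,du\,dy.$$

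The inner integral is at most $C\varepsilon$, because $K''$ has boundedly many intervals of monotonicity. By (6), the expected number of large folds is also bounded by (8).

*Step 3: integration.* For fixed $x$, we have $dh/h^2\le Cn\,dw/w^2$. The term $w^2e^{-cw}$ therefore contributes $O(n)$ to (8).

Let $f_h=\mathbb E\hat f_{K,h}$, so that $\mathbb E'A=(n-1)h^2f_h'(x)$. Take $h_0$ small. By $(\mathcal H2)$ and $(\mathcal H3)$, for $h<h_0$ we have $|f_h''|\ge c$ on fixed neighbourhoods of the critical points of $f$, and $|f_h'|\ge c$ on the rest of $]r,s[$. Since $w\le Cnh$,

$$\int_r^s\big(1+|\mathbb E'A|/\sqrt w\big)^{-3}dx\le C\min\big(1,(nh^3)^{-1/2}\big).$$

Put $v=nh$. For any $h_1\in[0,h_0[$, the expected number of large singular points with $h_1<h<h_0$ is thus at most

$$Cn+Cn\int_{\max(c,\,nh_1)}^{nh_0}\rho(v)\Big(\sigma(v)+\frac{v^2}n\Big)\min\big(1,nv^{-3/2}\big)\frac{dv}{v^2}.\tag{9}$$

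Take $h_1=0$. For $\theta\ge2$, (9) is $O(n)$. For $\theta<2$, the term $v^2/n$ contributes $O(n\log n)$. The term $\sigma(v)$ contributes the order (2) on $v\le n^{2/3}$, and $O(n^{2/3}\sigma(n^{2/3}))$ beyond. Each contribution is at most a constant times (2). ∎

### A.7. Proof of Theorem 2: lower bounds

*Case $\theta=0$.* Condition on two observations $a<b$ lying in a fixed compact subinterval of $]r,s[$, with $h_0<b-a<2h_0$. With probability at least $c$, there are observations in both $]a-1/n,a[$ and $]b,b+1/n[$, and none in $]a,a+1/n[\,\cup\,]b-1/n,b[$. The increment (1) then equals $1$. Summing over pairs gives $cn^2$.

*Case $0<\theta<1$.* By Proposition 2, almost surely every pair at distance less than $2h_0$ gives its own jump.

*Case $\theta\ge2$.* For two points at distance $1$, $N$ goes from $2$ to $1$, so it jumps at some bandwidth $\kappa$. Consider a pair of observations at distance $\delta\le1/n$, with no other observation within $3\kappa/n$ of them. Near $h=\kappa\delta$, $N$ is the sum of the mode counts of this pair and of the remaining sample. The second count has finitely many jumps and is independent of the pair, so almost surely it does not jump at $\kappa\delta$. Distinct pairs almost surely give distinct jumps, and the expected number of such pairs is at least $cn$.

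*Case $1\le\theta<2$.* Let $x$ range over a fixed compact subinterval of $]r,s[$. Let $w_1/n\le h\le n^{-1/3}$, where $w_1$ is a large constant. Then $w\asymp nh$ and $nh^2\le C\sqrt w$.

Let $E$ be the event that no $u_k$ lies within $n^{-2}$ of $\pm1$. It belongs to $\mathcal G$, and $\mathbb P'(E)\to1$ uniformly. We claim that, for $\varepsilon<1$ and large $n$,

$$\mathbb P'\big(E,\ W>W_0,\ |A|\le\varepsilon,\ B\le-c\sigma(w)\big)\ge c\varepsilon w^{-1/2}.\tag{10}$$

Suppose that $\theta>1$. The sum $\sum_kK''(u_k)^2\mathbf 1\{|u_k|\le1-1/w\}$ has mean of order $\sigma(w)^2$, and each of its terms is at most $C\sigma(w)^2$. Its second moment is therefore $O(\sigma(w)^4)$, so its square root has mean at least $c\sigma(w)$. Also $\sqrt n\,|\mathbb EK''(u_1)|\le C\sqrt n\,h^2\to0$. The Marcinkiewicz–Zygmund inequality then gives $\mathbb E'|B-\mathbb E'B|\ge c\sigma(w)$.

The negative part of $B-\mathbb E'B$ has half this mean, and its $L^p$ norm is at most $C\sigma(w)$ by Lemma 3(c). Hölder's inequality yields

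$$\mathbb P'\big(B-\mathbb E'B\le-c\sigma(w)\big)\ge c.$$

Both $B-Z_2$ and $Z_1-\mathbb E'A$ have second moment at most $Cw$, and $|\mathbb E'A|+|\mathbb E'B|\le C\sqrt w$. Choose $L$ large, and then $w_1$ large. By Chebyshev's inequality, the event

$$\Omega\cap E\cap\{|Z_1|\le L\sqrt w,\ Z_2\le-c\sigma(w)+L\sqrt w\}\in\mathcal G$$

has probability at least $c$, and $W\ge M>W_0$ on it. By Lemma 3(b), on this event

$$\mathbb P'\big(|A|\le\varepsilon,\ -2L\sqrt w\le B-Z_2\le-L\sqrt w\ \big|\ \mathcal G\big)\ge c\varepsilon w^{-1/2}.$$

This proves (10). For $\theta=1$, we have $B=-3W/2\le-cw$ on $\Omega$, so only the condition on $Z_1$ is needed.

We now count corners. On the line $x=X_j\pm h$, let $F_{j,\pm}$ be the set of $h$ such that:

- $(x,h)$ is in the range above;
- the other $n-1$ observations satisfy the event in (10);
- $|\pm B-D|\ge c\sigma(w)$.

On $E$, the functions $A$ and $B$ are smooth along the line near $h$, with a neighbourhood and derivative bounds that depend only on $n$. Take $\varepsilon$ small enough in terms of $n$. Each $h\in F_{j,\pm}$ is then within $C\varepsilon h/\sigma(nh)$ of a large corner with $B<0$ on that line. Consequently,

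$$T_n^-\ge c\sum_{j,\pm}\int_{F_{j,\pm}}\frac{\sigma(nh)}{\varepsilon h}\,dh.$$

Since $|B-D|+|B+D|\ge2|B|$, the event in (10) implies the third condition for at least one sign. Conditioning on $X_j$, and using (10) and $f(x\mp h)\ge c$, we obtain

$$\mathbb ET_n^-\ge cn\int_{w_1/n}^{n^{-1/3}}\frac{\sigma(nh)}{\sqrt{nh}}\,\frac{dh}h=cn\int_{w_1}^{n^{2/3}}\sigma(v)v^{-3/2}\,dv.$$

This has the order (2), and Lemma 2(c) completes the proof. ∎

### A.8. Proof of Theorem 3

Let $q$ be the density of $u_1$ given $|u_1|<1$. For $\theta=1$, a corner is determined by its inner observations and its boundary observation $X_j$. Its location $x$ is the mean of the inner observations, and $h=|X_j-x|$. Summing over these choices and changing variables gives

$$\mathbb ET_n=n\int_0^{h_0}\!\!\int_r^s\frac{f(x-h)+f(x+h)}h\ \mathbb E'\big[W\,q^{*W}(0)\,\mathbf 1\{W>W_0\}\big]\,dx\,dh,\tag{11}$$

where $q^{*l}$ is the $l$-fold convolution of $q$.

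The densities $q$ are uniformly bounded and supported in $[-1,1]$. Their characteristic functions therefore satisfy $|\hat q(\xi)|\le e^{-c\min(\xi^2,1)}$ and $\int|\hat q|^2\le C$. Fourier inversion gives $q^{*l}\le C/\sqrt l$, as well as the local limit theorem uniformly in $q$.

Fix $x$ and $t>0$, and put $h=tn^{-1/3}$. Then $q$ has mean $-hf'(x)/(3f(x))+o(h)$ and variance tending to $1/3$. Also $W/(2nhf(x))\to1$ in $L^1$. Hence

$$\mathbb E'\big[Wq^{*W}(0)\mathbf 1\{W>W_0\}\big]\sim\sqrt{\frac{3nhf(x)}\pi}\,\exp\Big(-\frac{t^3f'(x)^2}{3f(x)}\Big).$$

In the variables $(x,t)$, the integrand of $n^{-4/3}\mathbb ET_n$ is at most $Ct^{-1/2}$. So dominated convergence applies on $t\le t_1$, for any fixed $t_1\ge1$. By (9), the range $t>t_1$ contributes at most $C/t_1+o(1)$. Letting $t_1\to\infty$, we find

$$\frac{\mathbb ET_n}{n^{4/3}}\to2\sqrt{\frac3\pi}\int_r^sf^{3/2}\int_0^\infty t^{-1/2}e^{-t^3f'^2/(3f)}\,dt\,dx=\frac{2\,\Gamma(1/6)}{3^{1/3}\sqrt\pi}\int_r^s\frac{f^{5/3}}{|f'|^{1/3}}\,dx.$$

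The last integral is finite by $(\mathcal H2)$ and $(\mathcal H3)$. Lemma 2(b) gives the result. ∎
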